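# Adaptive U-Calibration for Every Regret Budget, up to a Factor of Three in the Number of Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

A U-calibrated forecaster has low regret for every bounded proper loss without knowing which loss is used. We study what such a forecaster can guarantee on every time interval. Fix the number of outcomes $K$ and a known horizon $T$. Allow regret $R(n)$ on intervals of length $n$, where $R(1)=1$, $R(n)$ is nondecreasing, and $R(n)/n$ is nonincreasing. The answer is governed by the iterates of $\Phi(n)=n^2/R(n)$, through the condition

$$R(N)\ge N/\sqrt n\qquad\text{whenever } N=\Phi^j(n)\le T .$$

Up to factors polylogarithmic in $T$, this condition is sufficient with $j=K-1$ and necessary with $j=\lfloor (K-2)/3\rfloor$.

Two standard goals, which both have exponent $1/2$ for a known loss, therefore separate. As $K$ grows, the best exponent in a strongly adaptive bound $|I|^\alpha$ is $1-\Theta((\log K)/K)$. The exponent of $T$ in the largest regret over all intervals is $2/3-2^{-\Theta(K)}$. We also show that regret $\widetilde O(\sqrt{|I|})$ on every interval is possible exactly when $K=2$. The upper bounds hold with the supremum over losses inside the expectation. The lower bounds hold for per-loss expected regret on oblivious sequences.

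## 1 Introduction

U-calibration lets one forecaster serve many decision makers whose losses it does not know (Kleinberg et al., 2023). Against the best fixed decision, this service is free in the worst case. Regret $O(\sqrt{KT})$ is achievable for all bounded proper losses at once (Luo et al., 2024), and Dewasurendra (2026) attains it with the Bayesian bootstrap.

The best fixed decision is a weak benchmark when conditions change or users arrive late. A user who knows her loss can have regret $\widetilde O(\sqrt{K|I|})$ on every interval $I$ (Daniely et al., 2015). She runs learners of different ages and weights them by their losses. A loss-agnostic forecaster cannot perform that last step. It can restart the bootstrap periodically, but this gives only $O(K^{1/3}T^{2/3})$, and nothing on short intervals.

We determine which interval guarantees are possible, up to a factor of three in $K$ and logarithmic factors in $T$. The mechanism is a conflict between two demands. Regret $R(n)$ forces the forecaster to locate, within $R(n)/n$, any feature of the outcome distribution that persists for $n$ rounds. However, each situation that its forecasts distinguish can charge some user a separate sampling error.

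An adversary can cycle one feature through about $n/R(n)$ distinguishable values, holding each for $n$ rounds. The cycle takes $\Phi(n)=n^2/R(n)$ rounds. A second feature that changes once per cycle must be tracked more precisely, so it supports more values. Continuing like an odometer gives one iterate of $\Phi$ for every three outcomes.

Our forecaster has the converse behavior. It rounds a preliminary estimate one coordinate at a time, always by moving toward one of its own earlier predictions. Properness ensures that the gain on the earlier round pays for the move, under every loss. Each coordinate accounts for at most one iterate of $\Phi$ in the number of distinct forecasts.

**Contributions.** Theorems 1 and 2 give the two bounds for an arbitrary budget. Corollaries 3 and 4 derive the exponents for strongly adaptive regret and for the largest interval regret. In particular, periodic restarts are polynomially suboptimal for every fixed $K$, but the possible improvement in the exponent is exponentially small in $K$. Theorem 5 shows that the known-loss strongly adaptive rate already fails with three outcomes.

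**Scope.** We treat $K$ as fixed, and $O_K$ and $\Omega_K$ hide constants depending only on $K$. The forecaster knows $T$ and the budget. It solves one linear program of size $T^{O(K)}$ per round. We do not find the exact exponents for any individual $K\ge3$.

## 2 Setting and Prior Bounds

Let $K,T\ge2$, and let $\Delta_K$ be the probability simplex on $[K]$, with vertices $e_1,\dots,e_K$. In round $t$ the forecaster announces a random $P_t\in\Delta_K$ and then sees $y_t\in[K]$. A *nonanticipating* adversary chooses $y_t$ from the earlier rounds, without seeing the randomness of round $t$.

A loss $\ell:\Delta_K\times[K]\to[-1,1]$ is *proper* if $p=q$ minimizes $\sum_y q_y\ell(p,y)$ for every $q\in\Delta_K$. All losses below are of this kind. For an interval $I\subseteq[T]$, put

$$\widehat{\mathrm{Reg}}_\ell(I)=\sum_{t\in I}\ell(P_t,y_t)-\min_{p\in\Delta_K}\sum_{t\in I}\ell(p,y_t).$$

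For a fixed outcome sequence, let $\mathrm{Reg}_\ell(I)$ be its expectation.

A *budget* is a nondecreasing function $R:[1,\infty)\to[1,\infty)$ such that $R(1)=1$ and $\varepsilon(n)=R(n)/n$ is nonincreasing. Thus $1/n\le\varepsilon(n)\le1$. Its *overhead* is

$$C_K(R,T)=\inf_{\text{forecasters}}\ \sup_{y_{1:T},\,\ell,\,I}\ \frac{\mathrm{Reg}_\ell(I)}{R(|I|)} .$$

The overhead is at least one, as a $\pm1$ guessing loss in the first round shows.

The map $\Phi(n)=n/\varepsilon(n)$ is an increasing bijection of $[1,\infty)$. It satisfies $\Phi(n)\ge n$ and $\Phi(xn)\le x^2\Phi(n)$ for $x\ge1$. Write $\Phi^j$ for its $j$th iterate, and define

$$\Gamma_j(R,T)=\max\left\{\frac{N}{R(N)\sqrt n}\ :\ n\ge1,\ N=\Phi^j(n)\le T\right\}.$$

Taking $n=1$ shows that $\Gamma_j\ge1$. The quantity $N/\sqrt n$ is the total of $N/n$ sampling errors of size $\sqrt n$.

Dewasurendra (2026, Theorem 1) shows that the Bayesian bootstrap has expected regret at most $6\sqrt{Kn}$ on its first $n$ rounds, for every loss. Restarting it every $r$ rounds therefore gives regret at most $2r+6\sqrt{Kr}\lceil T/r\rceil$ on any interval. Table 1 compares this baseline with our results.

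**Table 1.** Interval regret for fixed $K$, omitting logarithms of $T$ and constants depending on $K$. The two entries in the last row use different budgets.

| Method | Loss known | Largest regret over intervals | Regret on each interval of length $n$ |
|---|---|---|---|
| Daniely et al. (2015), applied to the bootstrap | Yes | $T^{1/2}$ | $n^{1/2}$ |
| Restarted bootstrap | No | $T^{2/3}$ | linear for small $n$ |
| This paper, upper and lower bounds | No | $T^{2/3-2^{-\Theta(K)}}$ | $n^{1-\Theta((\log K)/K)}$ |

**Adjacent benchmarks.** Interval regret for known losses is studied by Hazan and Seshadhri (2009) and Daniely et al. (2015). Frongillo et al. (2026) adapt to the difficulty of each proper loss, but against one fixed comparator. Noarov et al. (2023) and Bechavod et al. (2025) give subsequence and dynamic guarantees for a specified finite family of agents, with bounds depending on the numbers of agents and actions. Liu et al. (2026) adapt calibration error to nonstationarity.

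Omniprediction allows comparators that depend on features. Okoroafor et al. (2025) obtain square-root regret for binary outcomes, and the binary half of Theorem 5 uses their threshold approach. For $K$ outcomes, the calibration-based method of Hu et al. (2026) has regret exponent $1-1/(K+1)$. Lower bounds whose sample exponent grows with $K$ appear in *The Sample Complexity of Multi-Class Omniprediction* (2026). These results do not determine the rates for time intervals without features.

## 3 Slice-Rounding Forecaster

Set $L=\lceil\log_2T\rceil+1$ and $\lambda=1/(4KL)$. A *scale* is a power of two $k\in[1,T]$, and a *$k$-block* is an interval $((j-1)k,jk]$. A *radius* is an element of $\{1,1/2,\dots,2^{-L}\}$. Distances in $\Delta_K$ use the maximum norm. Let $\mathcal N$ be the set of points of $\Delta_K$ whose coordinates are multiples of $1/T$. Every point of $\Delta_K$ is within $1/T$ of $\mathcal N$.

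A *node* is a list of constraints $q_i=x$ on distinct coordinates. Its *depth* is the length of the list, and its *slice* is the set of $q\in\Delta_K$ satisfying the constraints. The root is the empty list. Nodes store points from earlier rounds.

**Rounding.** Given a *hint* $p_t\in\mathcal N$, start at the root with $q=p_t$ and cap $c=1$. Repeat the following steps, breaking ties by a fixed rule.

1. For each scale $k$, consider the points stored at the current node during the current $k$-block that still hold a $k$-token there. Let $z_k$ be the one farthest from $q$, and let $\rho_k$ be its distance from $q$. Put $\rho_k=0$ if there is none. Let $w=\max_k\min\{\rho_k,\varepsilon(k)\}$.
2. Let $r$ be the largest radius with $r\le c$ and $r\le\max\{w,2^{-L}\}$. If $r=2^{-L}$, stop, set $Q_t=q$, and forecast a nearest point $P_t\in\mathcal N$.
3. Otherwise, take a scale $k$ attaining $w$ and a coordinate $i$ with $|z_{k,i}-q_i|=\rho_k$. Move $q$ toward $z_k$ until $q_i$ is a multiple of $\lambda r$, and spend one $k$-token of $z_k$ at this node. Pass to the child that fixes coordinate $i$ at its new value, and set $c=r$.

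After the round, store $Q_t$ at every visited node. At each of them it receives two $k$-tokens for every scale $k$.

In step 3 we have $r\le\min\{\rho_k,\varepsilon(k)\}$. Hence a move from $q$ to $q'$ at scale $k$ satisfies

$$q'=(1-\theta)q+\theta z_k,\qquad 0\le\theta\le\lambda,\qquad \|q'-q\|_\infty\le\lambda r\le\lambda\varepsilon(k). \tag{1}$$

By induction, the current point and all points stored at a node lie in its slice. Each move therefore fixes a new coordinate. At depth $K-1$ the slice is a single point, so the procedure stops by then.

**Hints.** Let $\mathcal E$ be a family of at most $|\mathcal N|$ subsets of $\mathcal N$. Unless stated otherwise, it consists of the singletons. Define

$$W_t=\sum_{J,E,i,\gamma}\exp\Bigg(\sum_{s\le t:\ s\in J,\ P_s\in E}\Big[\gamma\big(\mathbf 1\{y_s=i\}-p_{s,i}\big)-2\gamma^2\Big]\Bigg).$$

The outer sum runs over blocks $J\subseteq[T]$, sets $E\in\mathcal E$, outcomes $i\in[K]$, and $\gamma\in\{\pm u^{-1/2}:u\in[T]\}$. Given the past, $W_t$ is a known function of $(p_t,y_t)$. Draw $p_t$ from a law on $\mathcal N$ that minimizes $\max_{y_t}\mathbb E\,W_t$.

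**Theorem 1 (Achievable budgets).** *For all $K,T\ge2$, every budget $R$, and every nonanticipating adversary, the slice-rounding forecaster satisfies*

$$\mathbb E\sup_{\ell,I}\frac{\widehat{\mathrm{Reg}}_\ell(I)}{R(|I|)}\le O_K(\log^{3K}T)\,\Gamma_{K-1}(R,T).$$

**Theorem 2 (Impossible budgets).** *Let $m=\lfloor(K-2)/3\rfloor$. For all $K,T\ge2$ and every budget $R$,*

$$C_K(R,T)\ge\frac{\Gamma_m(R,T)^{2^{-m}}}{4000K^3}.$$

Thus a polylogarithmic bound on $\Gamma_j$ is sufficient for polylogarithmic overhead with $j+1$ outcomes, and necessary with $3j+2$ outcomes.

**Corollary 3 (Strongly adaptive exponent).** *Let $\alpha_K$ be the infimum of the $\alpha\in[0,1]$ for which the budget $n^\alpha$ has overhead $T^{o(1)}$. Let $\beta_j>0$ solve $2\beta(1+\beta)^j=1$. Then $\beta_{K-1}\le1-\alpha_K\le\beta_m$. In particular, as $K\to\infty$,*

$$(1-o(1))\frac{\ln K}{K}\le1-\alpha_K\le(3+o(1))\frac{\ln K}{K}.$$

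**Corollary 4 (Largest interval regret).** *Let $V_K(T)$ be the minimax value of $\sup_{y_{1:T},\ell,I}\mathrm{Reg}_\ell(I)$, and let $\gamma_j=\frac23-\frac1{3(3\cdot2^j-1)}$. Then*

$$\Omega_K(T^{\gamma_m})\le V_K(T)\le O_K(T^{\gamma_{K-1}}\log^{3K}T).$$

For example, five outcomes force regret $\Omega(T^{3/5})$ on some interval.

**Theorem 5 (Square-root threshold).** *The budget $R(n)=\sqrt n$ has overhead $O(\log T)$ when $K=2$, and overhead $\Omega(T^{1/42})$ for every $K\ge3$.*

## 4 Hints and the Cost of Rounding

The hint rule is a form of the unbiased-prediction method of Noarov et al. (2023), which descends from the minimax proof of calibration (Foster and Vohra, 1998; Hart, 2022). We include its short analysis.

**Lemma 6 (Unbiased hints).** *Let $n_{J,E}$ count the rounds $t\in J$ with $P_t\in E$. With probability at least $1-1/T$, for all blocks $J\subseteq[T]$, all $E\in\mathcal E$ and all $i\in[K]$,*

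$$\Bigg|\sum_{t\in J:\ P_t\in E}\big(\mathbf 1\{y_t=i\}-p_{t,i}\big)\Bigg|\le O_K(\log T)\sqrt{n_{J,E}}.$$

*This holds for any rule that determines $P_t\in\mathcal N$ from $p_t$ and the past.*

*Proof.* Suppose first that $y_t$ has a known law $\pi$, and take $p_t\in\mathcal N$ within $1/T$ of $\pi$. By Hoeffding's lemma, each term of $W_{t-1}$ that changes is multiplied by a factor of mean at most $\exp(\gamma^2/8+|\gamma|/T-2\gamma^2)\le1$. By the minimax theorem, the hint rule therefore makes $W_t$ a supermartingale against every nonanticipating adversary.

Since $W_0\le4KT^2(T+1)^K$, Markov's inequality gives $\log W_T\le\log(TW_0)=O_K(\log T)$ with probability at least $1-1/T$. On this event, examine the terms with $\gamma=\pm n_{J,E}^{-1/2}$. The case $n_{J,E}=0$ is trivial. □

Fix a loss $\ell$ and a comparator $p^*$. Define $a(P)\in[-2,2]^K$ and $f$ by

$$a(P)_y=\ell(p^*,y)-\ell(P,y),\qquad f(q)=\langle a(q),q\rangle .$$

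The regret to $p^*$ in round $t$ is $-\langle a(P_t),e_{y_t}\rangle$. Properness gives

$$\langle a(P),q\rangle\le f(q)\quad\text{and}\quad f(q)\ge0\qquad\text{for all }P,q\in\Delta_K. \tag{2}$$

The next lemma plays the role that weighted be-the-leader plays for the bootstrap. It is deterministic and holds for all losses together.

**Lemma 7 (Rounding pays for itself).** *For every hint sequence and every block $J\subseteq[T]$ of length $N$,*

$$\sum_{t\in J}\langle a(P_t),p_t\rangle\ge-9KR(N).$$

*Proof.* Fix $t\in J$ and write $a=a(P_t)$. Since $\|P_t-Q_t\|_1\le K/T$, inequality (2) gives

$$\langle a,Q_t\rangle\ge f(P_t)-\frac{2K}T\ge\langle a(Q_t),P_t\rangle-\frac{2K}T\ge f(Q_t)-\frac{4K}T .$$

Call a move of round $t$ *internal* if its scale is at most $N$. Its target is then $z=Q_s$ for some $s\in J$, because blocks are nested. By (1) and (2), an internal move from $q$ to $q'$ satisfies

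$$\langle a,q\rangle\ge\frac{\langle a,q'\rangle-\lambda f(z)}{1-\theta}.$$

Any other move has length at most $\lambda\varepsilon(N)$, so $\langle a,q\rangle\ge\langle a,q'\rangle-2K\lambda\varepsilon(N)$.

There are fewer than $K$ moves, and every product of their factors $1/(1-\theta)$ lies in $[1,2]$. Chaining the inequalities from $Q_t$ back to $p_t$ yields

$$\langle a,p_t\rangle\ge f(Q_t)-2\lambda\sum_{\text{internal moves}}f(z)-4K^2\lambda\,\varepsilon(N)-\frac{8K}{T}.$$

Now sum over $t\in J$. Each $Q_s$ receives at most $2KL$ tokens in total, so it is a target at most $2KL$ times. Since $2\lambda\cdot2KL=1$ and $f\ge0$, the terms involving $f$ have a nonnegative sum. The remaining terms total at least $-KR(N)-8K\ge-9KR(N)$. □

## 5 Counting Distinct Forecasts

The *incoming point* of a visit to a node is the value of $q$ on arrival.

**Lemma 8 (Anchors).** *For each node $v$ and $k$-block $B$, there is a set $Z(v,B)$ of at most $L$ points with the following property. If a visit to $v$ during $B$ uses a radius $r$ with $r<c$ and $2r\le\varepsilon(k)$, then its incoming point is within $2r$ of $Z(v,B)$.*

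*Proof.* Number the visits to $v$ during $B$, and put the first incoming point in $Z(v,B)$. Consider the visits numbered in $(2^b,2^{b+1}]$, where $0\le b<\log_2k$. The first $2^b$ stored points received $2^{b+1}$ tokens of scale $k$, and each visit spends at most one. Hence one of these points holds a $k$-token at the start of every visit in this range. Add it to $Z(v,B)$.

The resulting set has at most $L$ points, and every incoming point is within $\rho_k$ of it. If $r<c$, step 2 gives $w<2r$. If also $2r\le\varepsilon(k)$, the definition of $w$ forces $\rho_k<2r$. □

**Lemma 9 (Few forecasts).** *Let $J\subseteq[T]$ be a block of length $N$, and define $n\ge1$ by $\Phi^{K-1}(n)=N$. For every hint sequence, the number of distinct forecasts in $J$ is $O_K(L^{3K})\,N/n$.*

*Proof.* Set $A=14KL^2/\lambda=56K^2L^3$. A *cluster of depth $j$* is a set of rounds that satisfies three conditions:

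- The rounds lie in one $k$-block $B$ and visit one node of depth $j$.
- They use the same radius $r$ at that node, and $2r\le\varepsilon(k)$.
- Their incoming points lie in one ball of radius $(2+j\lambda)r$.

Note that $2+j\lambda\le3$.

*Step 1: a cluster of depth $j$ produces at most $6^KA^{K-1-j}$ forecasts.* If $r=2^{-L}$, its rounds stop. Their forecasts lie within $3r+1/T\le5/(2T)$ of a common center, so there are at most $6^K$ of them. This case always applies at depth $K-1$.

Otherwise, by (1), the moved points lie in a ball of radius $(2+(j+1)\lambda)r\le3r$. Each has its new coordinate fixed at a multiple of $\lambda r$. They therefore reach at most $K(6/\lambda+1)\le7K/\lambda$ children.

Within one child, the cap is $r$. The rounds that use radius $r$ again form one cluster. By Lemma 8, the others split into at most $L^2$ clusters, according to their radius and their anchor for the block $B$. In total we obtain at most $A$ clusters of depth $j+1$, and downward induction proves the claim.

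*Step 2: few clusters cover $J$.* For $0\le j\le K-1$, let $n_j=\Phi^j(n)$, and let $k_j$ be the largest scale not exceeding $n_j$. Call a visit at depth $j$ *coarse* if $2r>\varepsilon(k_j)$. A stopping visit is never coarse, because $2\cdot2^{-L}\le1/T\le\varepsilon(k_j)$.

A coarse visit has $r>\varepsilon(n_j)/2$. From one node, coarse visits can therefore reach at most

$$\sum_{\text{radii } r>\varepsilon(n_j)/2}\frac{2K}{\lambda r}\le\frac{8K}{\lambda\,\varepsilon(n_j)}\le A\,\frac{n_{j+1}}{n_j}$$

children. It follows that at most $A^jn_j/n$ nodes of depth $j$ can be reached using only coarse visits.

Consider the rounds of $J$ whose first visit that is not coarse occurs at depth $j$. At that visit $2r\le\varepsilon(k_j)$. We also have $r<c$. Indeed, $c=1$ if $j=0$, and otherwise $2c>\varepsilon(k_{j-1})\ge\varepsilon(k_j)$.

Lemma 8 divides these rounds into clusters according to their node, $k_j$-block, radius and anchor. The number of clusters is at most

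$$\frac{A^jn_j}{n}\cdot\frac{N}{k_j}\cdot L^2\le2L^2A^j\,\frac Nn .$$

Multiplying by the bound of Step 1 and summing over $j$ gives at most $2K6^KL^2A^{K-1}N/n$ forecasts. □

The algorithm does not use $n$ or the scales $k_j$. Lemma 9 therefore applies to blocks of all lengths at once.

## 6 Losing Bets and Hidden Signs

Our lower bounds first force the forecaster to be accurate and then exploit its sampling error. Collina et al. (2026) use this general pattern for multicalibration. Here every test must be a proper loss. We meet that requirement by hiding signs at points in convex position, a device familiar from lower bounds for estimating convex sets.

For a function $g$ on $[K]$, write $g(p)=\sum_yp_yg(y)$. A *bet* is such a function with values in $[-1,1]$.

**Lemma 10 (Losing bets).** *Suppose a forecaster has $\mathrm{Reg}_\ell(I)\le\rho$ for all losses and outcome sequences. Let the outcomes be independent with laws $\pi_t$. Let $\mathcal B$ be a finite set of bets with $g(\pi_t)\le-\mu<0$ for all $g\in\mathcal B$ and $t\in I$. Then*

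$$\sum_{t\in I}\Pr\big(g(P_t)>0\text{ for some }g\in\mathcal B\big)\le\rho/\mu .$$

*Proof.* Let $g_p$ maximize $g(p)$ over $\mathcal B\cup\{0\}$, with a fixed tie rule. The loss $\ell(p,y)=-g_p(y)$ is proper. Its best fixed forecast has total loss at most zero, since the zero bet is available.

The forecast $P_t$ is independent of $y_t$. Its conditional expected loss is always nonnegative, and it is at least $\mu$ when some bet is positive at $P_t$. Averaging the regret guarantee over the outcomes proves the claim. □

Fix $1\le d\le K-1$. For $v\in[-1,1]^d$, let $\pi_v$ put mass $(2+v_s)/(4d)$ on each outcome $s\le d$. The remaining mass, which is at least $1/4$, goes to outcome $K$. The features

$$\phi_s(y)=4d\,\mathbf 1\{y=s\}-2$$

satisfy $|\phi_s|\le4d$ and $\phi_s(\pi_v)=v_s$. A *cell* is a run of consecutive rounds with independent outcomes of a common law.

**Lemma 11 (Hidden sign).** *Fix a forecaster and the laws of all rounds before a cell of length $n$. Let $0<\eta\le1/(2\sqrt n)$, and suppose that $v^\pm=(v_1,\dots,v_{d-1},v_d\pm\eta)$ both lie in $[-1,1]^d$. For some sign $\xi$, giving the cell the law $\pi_{v^\xi}$ ensures*

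$$\sum_{t\text{ in the cell}}\Pr\big(\xi(\phi_d(P_t)-v_d)\le0\big)\ge n/4 .$$

*Proof.* The two laws differ by $\eta/(2d)$ on two outcomes, each of mass at least $1/(4d)$. Their relative entropy is at most their $\chi^2$ divergence, which is at most $2\eta^2$. By Pinsker's inequality, the two laws of $P_t$ have total variation at most $\sqrt{n\eta^2}\le1/2$. For each $t$, the displayed probabilities for the two signs therefore sum to at least $1/2$. Sum over $t$ and choose the better sign. □

## 7 Proof of the Main Theorems

**Proof of Theorem 1.** Work on the event of Lemma 6. Fix a loss, a comparator, and a block $J\subseteq[T]$ of length $N=\Phi^{K-1}(n)$. The regret on $J$ equals

$$-\sum_{t\in J}\langle a(P_t),p_t\rangle-\sum_{P\in\mathcal N}\Big\langle a(P),\sum_{t\in J:\ P_t=P}(e_{y_t}-p_t)\Big\rangle. \tag{3}$$

Lemma 7 bounds the first term by $9KR(N)$. Lemma 6, Cauchy–Schwarz and Lemma 9 bound the second by

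$$O_K(L)\sum_P\sqrt{n_{J,\{P\}}}\le O_K(L^{1+3K/2})\frac N{\sqrt n}\le O_K(L^{1+3K/2})\,\Gamma_{K-1}R(N).$$

Every interval $I$ is a disjoint union of blocks, with at most two of each scale. Since $R$ is nondecreasing, the regret on $I$ is at most $O_K(L^{2+3K/2})\Gamma_{K-1}R(|I|)$. Here $2+3K/2\le3K$.

The event does not depend on the loss or the comparator. Its complement has probability at most $1/T$ and contributes at most $2$ to the expectation. □

**Proof of Theorem 2.** Suppose a forecaster has $\mathrm{Reg}_\ell(I)\le CR(|I|)$ for all losses, sequences and intervals. Then $C\ge1$. Fix $n\ge1$ with $\Phi^m(n)\le T$. Set $d=3m+1$, $\kappa=1000K^3$ and $n_0=\lfloor n\rfloor$. For $1\le i\le m$, define

$$M_i=\max\left\{1,\left\lfloor\frac1{\kappa C\varepsilon(n_{i-1})}\right\rfloor\right\},\qquad n_i=M_in_{i-1}.$$

With $G=2\kappa C$, we have

$$\Phi(n_{i-1})/G\le n_i\le\Phi(n_{i-1}). \tag{4}$$

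In particular, $n_m\le T$. Let $\eta=\min\{1/(2\sqrt{n_0}),\,1/M_1,\dots,1/M_m\}$.

*The odometer.* Choose a set $U_i$ of $M_i$ Euclidean unit vectors in $\mathbb R^3$ with $1-\langle u,u'\rangle\ge1/(2M_i)$ for distinct $u,u'$. To obtain it, take a maximal $M_i^{-1/2}$-separated subset of the unit disc. By area it has at least $M_i$ points, and lifting them to the upper hemisphere does not decrease distances.

Divide the first $n_m$ rounds into cells of length $n_0$, indexed by $c=(u_1,\dots,u_m)\in U_1\times\dots\times U_m$. Order them so that $u_1$ changes fastest, then $u_2$, and so on. Digit $u_i$ is then constant on runs of $n_{i-1}$ rounds. Give cell $c$ the law $\pi_{(u_1,\dots,u_m,\,\xi_c\eta)}$, choosing the signs in time order by Lemma 11.

Let $\phi^{(i)}=(\phi_{3i-2},\phi_{3i-1},\phi_{3i})$. Put $h_{i,u}=2M_i(1-\langle u,\phi^{(i)}\rangle)$ if $M_i>1$, and $h_{i,u}=0$ otherwise. Then $|h_{i,u}|\le16dM_i$. The function $h_c=\sum_ih_{i,u_i}$ has mean zero in cell $c$ and mean at least one in every other cell.

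*The forecasts reveal the cell.* Suppose $M_i>1$, and consider a run on which digit $i$ equals $u$. The bet $(h_{i,u}-\frac1{4m})/(17dM_i)$ has mean $-1/(68dmM_i)$ throughout the run. The regret guarantee on the run is $CR(n_{i-1})\le n_{i-1}/(\kappa M_i)$.

By Lemma 10, the expected fraction of rounds in the run with $h_{i,u}(P_t)>1/(4m)$ is at most $68dm/\kappa$. Sum over runs and digits. The expected number of rounds with $h_c(P_t)>1/4$, where $c$ is the current cell, is at most $68dm^2n_m/\kappa\le n_m/8$.

*One loss collects every error.* For each cell, define

$$g_c=2\eta\left(\tfrac13-h_c\right)-\xi_c\phi_d .$$

Its mean in cell $c$ is $-\eta/3$. Its mean in any other cell is at most $2\eta/3-2\eta+\eta=-\eta/3$. Since $\eta M_i\le1$, we also have $|g_c|\le37K^2$.

If $h_c(P_t)\le1/4$ and $\xi_c\phi_d(P_t)\le0$, then $g_c(P_t)>0$. In expectation, this happens for the current cell on at least $n_m/4-n_m/8=n_m/8$ rounds. Apply Lemma 10 on $[n_m]$ to all the bets $g_c/(37K^2)$. It gives

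$$\eta\le888K^2C\,\varepsilon(n_m)<\kappa C\,\varepsilon(n_m).$$

If $M_i>1$, then $1/M_i\ge\kappa C\varepsilon(n_{i-1})\ge\kappa C\varepsilon(n_m)>\eta$. If $M_i=1$, then $1/M_i>\eta$ as well. Hence $\eta=1/(2\sqrt{n_0})$, and

$$n^{-1/2}\le G\,\varepsilon(n_m). \tag{5}$$

*Comparison with $\Phi^m$.* Let $x_i=\Phi^i(n)/n_i\ge1$, so that $x_0\le2$. By (4) and the inequality $\Phi(xn)\le x^2\Phi(n)$, we have $x_i\le Gx_{i-1}^2$. Thus $Gx_m\le(2G)^{2^m}$. Since $R$ is nondecreasing, $\varepsilon(n_m)\le x_m\,\varepsilon(\Phi^m(n))$. Now (5) gives

$$\frac1{\sqrt n\,\varepsilon(\Phi^m(n))}\le Gx_m\le(4000K^3C)^{2^m}.$$

Maximizing over $n$ completes the proof. □

**Proof of Corollary 3.** For $R(n)=n^{1-\beta}$ we have $\Phi(n)=n^{1+\beta}$. Therefore

$$\Gamma_j=\max\Big\{1,\ T^{\beta-\frac12(1+\beta)^{-j}}\Big\}.$$

This equals one when $\beta\le\beta_j$, and it is a positive power of $T$ otherwise. Apply Theorems 1 and 2. For $\beta=c(\ln j)/j$ with fixed $c>0$, we have $2\beta(1+\beta)^j=j^{c-1+o(1)}$. Hence $\beta_j\sim(\ln j)/j$. □

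**Proof of Corollary 4.** Take $R(n)=\min\{n,r\}$ with $1\le r\le T$. Then $\Phi^j(n)=n$ for $n\le r$, and $\Phi^j(n)=r(n/r)^{2^j}$ for $n\ge r$. It follows that

$$\Gamma_j=\max\Big\{1,\ (T^{\gamma_j}/r)^{(3-2^{-j})/2}\Big\}.$$

Theorem 1 with $r=T^{\gamma_{K-1}}$ gives the upper bound. Conversely, a forecaster whose largest interval regret is $r\le T$ meets this budget with overhead two. Theorem 2 then gives $\Gamma_m=O_K(1)$, so $r=\Omega_K(T^{\gamma_m})$. □

**Proof of Theorem 5 for $K=2$.** Forecast the hint itself, and let $\mathcal E$ consist of the nonempty sets $\{P\in\mathcal N:P_1\ge x\}$. The first term of (3) is then nonpositive by (2).

Properness makes $a(P)_1-a(P)_2$ a nondecreasing function of the first coordinate of $P$, with values in $[-4,4]$. On $\mathcal N$ it is therefore a combination of the indicators of sets in $\mathcal E$, with coefficients of total absolute value at most $12$. By Lemma 6, the second term of (3) is $O(\sqrt{|J|}\log T)$. Summing over the blocks of $I$ gives a geometric series and the bound $O(\sqrt{|I|}\log T)$. The failure event again contributes at most $2$.

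Section S1 treats $K\ge3$. □

## 8 Discussion

For a known loss, a guarantee on the whole horizon extends to every interval at logarithmic cost. For an unknown loss, no such extension exists once there are three outcomes. Accuracy on short intervals consumes the regret budget of much longer ones, and the iterates of $\Phi$ measure how far this effect reaches.

Three questions remain. The first is the factor of three between the two iteration counts. The lower bound spends three coordinates per digit to put the cells in convex position, while the upper bound charges for every distinct forecast. Second, our theorems do not decide whether the largest interval regret is $\widetilde O(\sqrt T)$ for $K=3$ or $K=4$. Third, we do not know whether the same guarantees can be attained in time polynomial in both $K$ and $T$.

## S1 Three Outcomes

We prove the lower bound of Theorem 5 using only $d=2$ features, so the argument applies to every $K\ge3$. The means follow short convex arcs whose endpoints lie on a concave curve. Forecasting below an arc hurts a short-term user. Forecasting above its endpoint hurts a long-term user.

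Let $k=\lfloor T^{1/21}\rfloor$. Suppose, for a contradiction, that a forecaster always has $\mathrm{Reg}_\ell(I)\le C\sqrt{|I|}$, where $1\le C\le\sqrt k/1280$. Put $n=k^{17}$ and $\eta=1/(2\sqrt n)$. Then $\sqrt n\ge1280Ck^8$.

We use at most $k^4$ cells of length $n$, and the rescaled features $X=k^4\phi_1$ and $Y=\phi_2/\eta$. In cell $j$, the mean of $X$ is $j$. The mean of $Y$ is $Y_j=b_j+\xi_j$, where the sign $\xi_j$ comes from Lemma 11.

**The arcs.** Start with $j_0=0$ and $b_0=0$. For $a=1,\dots,k^3$, let $s_a=6ka$, and tentatively append $k$ cells with

$$b_{j_{a-1}+u}=b_{j_{a-1}}+3u^2-s_au,\qquad u=1,\dots,k.$$

Below we select one of these cells as $j_a$ and discard the later ones. Discarding cells does not change the forecasts in earlier cells. Throughout, $|b_j|\le6k^8$, so all the laws are valid.

Call a round in cell $j$ *aligned* if $|X(P_t)-j|\le1/(12k^4)$. Apply Lemma 10 on that cell to the two bets

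$$\frac1{10}\left(\pm\Big(\phi_1-\frac j{k^4}\Big)-\frac1{12k^8}\right).$$

The expected number of rounds that are not aligned is at most $120k^8C\sqrt n\le n/8$.

Call an aligned round *high* if $Y(P_t)\ge Y_j+1$, and *low* if $Y(P_t)\le Y_j-1$. The event in Lemma 11 implies $|Y(P_t)-Y_j|\ge1$. Hence each cell has at least $n/8$ high or low rounds in expectation.

**Few rounds are low.** For the cell $j=j_{a-1}+u$ of the tentative arc, define

$$g_j^-=-(Y-Y_j)+(6u-s_a)(X-j)-\tfrac14 .$$

Its mean in cell $j$ is $-1/4$. In the cell of index $u'\ne u$ on the same arc, its mean is at most $-3(u'-u)^2+2-1/4<-1/4$. Since $|6u-s_a|\le6k^4$, it is positive at the forecast of every low round in cell $j$.

The bound $\eta\le1/(2560k^8)$ gives $|\eta g_j^-|\le10$. Apply Lemma 10 on the tentative arc to the bets $\eta g_j^-/10$, with margin $\mu=1/(80\sqrt n)$. The expected number of low rounds is at most

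$$80\sqrt n\cdot C\sqrt{kn}\le kn/16 .$$

Some cell of the arc therefore has at least $n/16$ high rounds in expectation. Choose it as $j_a$.

**Too many rounds are high.** In arc $a$, every increment $b_j-b_{j-1}$ lies in $[-s_a+3,\,-s_{a-1}-3]$, where $s_0=0$. On the final sequence, $Y_j+s_aj$ therefore increases up to $j=j_a$ and decreases afterward. It follows that

$$g_a^+=Y-Y_{j_a}+s_a(X-j_a)-\tfrac14$$

has mean at most $-1/4$ in every cell. It is positive at the forecast of every high round in cell $j_a$, and $|\eta g_a^+|\le10$.

Apply Lemma 10 on all the retained cells to the bets $\eta g_a^+/10$. It gives

$$\frac{k^3n}{16}\le80\sqrt n\cdot C\sqrt{k^4n}.$$

Thus $C\ge k/1280$. Our assumption forces $k>1$, so this contradicts $C\le\sqrt k/1280$. The overhead is therefore at least $\sqrt k/1280=\Omega(T^{1/42})$. □
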